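\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}

\title[Environment Seen by the Particle at Every Temperature]{The Environment Seen by the Particle for Directed Polymers in Random Media: Convergence of the Density at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For directed polymers on $\ze^d$, $d\geq1$, in a non-constant i.i.d. environment with all exponential moments finite, let $q_N$ be the density of the environment seen from the endpoint. Moreno found the $L^1$ limit of $q_N$ in the $L^2$ region. We show that $q_N$ converges in probability to the same expression at every temperature, and that it converges in $L^1$ if and only if weak disorder holds. The convergence is almost sure in strong disorder, and also when the normalized partition function is bounded in $L^p$ for some $p>1+2/d$. If the critical point $\beta_c$ is finite, these two cases cover every $\beta\neq\beta_c$.

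In strong disorder, $q_N$ decays faster than any power of $N$, the law of the environment seen by the particle concentrates on a set of product measure at most $N^{-d/(3d+2)+o(1)}$, and its weak limit points are singular. The main tool is a localization estimate for the endpoint which holds at every time with overwhelming probability.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq1$ and let $\eta=\{\eta(t,x):t\in\ze,\,x\in\ze^d\}$ be an i.i.d. field with law $Q$. We also write $Q$ for the expectation. Throughout, we assume that $\eta(0,0)$ is not constant and that
$$\lambda(b):=\log Q(e^{b\eta(0,0)})<\infty\quad\text{for all }b\in\re.$$
Fix $\beta>0$ and put $\lambda=\lambda(\beta)$. The weight of a nearest neighbor path $(\omega_j)_{s\leq j\leq t}$ is
$$(2d)^{-(t-s)}\prod_{j=s+1}^t e^{\beta\eta(j,\omega_j)-\lambda}.$$
Let $W_{s,t}(x,y)$ be the total weight of the paths with $\omega_s=x$ and $\omega_t=y$, and let $W_{s,t}(x)=\sum_yW_{s,t}(x,y)$. Dividing the weights by $W_{s,t}(x)$ gives the polymer measure $\mu^x_{s,t}$ on paths with $\omega_s=x$. We abbreviate
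$$W_N=W_{0,N}(0),\qquad \rho_N(y)=\mu^0_{0,N}(\omega_N=y).$$

The martingale $W_N$ has a limit $W_\infty$, which is either almost surely positive (weak disorder) or almost surely zero (strong disorder). The $L^2$ region, where $\sup_NQW_N^2<\infty$, is in general only a part of the weak disorder region. We will use the following known facts.

\begin{itemize}
\item[(F1)] In weak disorder, $W_N\to W_\infty$ in $L^1$ \cite{CY}, and $\sum_nI_n<\infty$ a.s., where $I_n=\sum_y\big(\frac1{2d}\sum_{z\sim y}\rho_{n-1}(z)\big)^2$ \cite{CSY}.
\item[(F2)] $N^{-1}\log W_N$ converges a.s. and in $L^1$ to a constant $\ff\leq0$. For each $v>0$, $Q(\log W_N\geq N(\ff+v))$ decays exponentially in $N$ \cite{CSY, LW}.
\item[(F3)] There is $\beta_c\in[0,\infty]$, positive exactly when $d\geq3$, such that weak disorder holds for $\beta\leq\beta_c$ and $\ff<0$ for $\beta>\beta_c$. In this form the result is due to Junk and Lacoin \cite{JL1}, \cite[Theorem 2.1]{JL3}.
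\item[(F4)] Let $p^*=\sup\{p:\sup_NQW_N^p<\infty\}$. In weak disorder, for $1<p<p^*$, one has $QW_{0,n}(0,x)^p\leq Cn^{-dp/2}e^{-|x|^2/(Cn)}$ \cite[Corollary 3]{JL4}.
\item[(F5)] If $\beta<\beta_c<\infty$, then $p^*>1+2/d$ \cite[Proposition 1.1]{JL5}.
\end{itemize}

Let $\tau_{t,x}\eta=\eta(t+\cdot,x+\cdot)$. The environment seen by the particle is $\tau_{N,\omega_N}\eta$, where $\eta$ is drawn from $Q$ and then $\omega$ from $\mu^0_{0,N}$. By translation invariance, its law $Q_N$ has density
$$q_N:=\frac{dQ_N}{dQ}=\sum_xr_N(x),\qquad r_N(x):=\mu^x_{-N,0}(\omega_0=0).$$
Write $\overleftarrow W_N$ for $W_N$ computed in the environment $\eta(-t,x)$. Without the denominators of the polymer measures, $q_N$ would be the martingale
$$V_N:=\sum_xW_{-N,0}(x,0)=\overleftarrow W_{N-1}\,e^{\beta\eta(0,0)-\lambda},$$
whose almost sure limit is
$$q_\infty:=\overleftarrow W_\infty\,e^{\beta\eta(0,0)-\lambda}.$$
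Moreno proved that the denominators do not affect the limit at very high temperature.

\begin{theorem}\cite{M}\label{old}
Let $d\geq3$ and let the environment be gaussian or bounded. In the $L^2$ region, $q_N\to q_\infty$ in $L^1(Q)$.
\end{theorem}

His proof rests on the local limit theorem of \cite{S, V} and on a lower tail estimate for $W_N$. The local limit theorem has since been extended by Junk \cite{J} to the case $p^*>1+2/d$, and by Junk and Lacoin \cite{JL4} to all $\beta\leq\beta_c$. These results suggest that Theorem \ref{old} holds throughout weak disorder. They are statements about convergence in mean, and they do not apply beyond $\beta_c$. Our main result treats all temperatures.

\begin{theorem}\label{main}
For every $d\geq1$ and $\beta>0$, $q_N\to q_\infty$ in $Q$-probability. Moreover:
\begin{itemize}
\item[(i)] In weak disorder, the convergence holds in $L^1(Q)$, that is, $Q_N\to q_\infty Q$ in total variation. In strong disorder, no subsequence of $(Q_N)$ converges in total variation.
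\item[(ii)] If $d\geq3$ and $p^*>1+2/d$, or if strong disorder holds, the convergence is almost sure. In particular, when $\beta_c<\infty$, it is almost sure for every $\beta\neq\beta_c$.
\end{itemize}
\end{theorem}

To our knowledge, almost sure convergence is new even in the $L^2$ region. The environment seen at time $N$ by a polymer of length $N+M$ has density $q_{N,M}=\sum_x\mu^x_{-N,M}(\omega_0=0)$. Its limit in the $L^2$ region was also found in \cite{M}, and we obtain the exact range of validity of that result.

\begin{theorem}\label{bulk}
The densities $q_{N,M}$ converge in $L^1(Q)$ as $N,M\to\infty$ if and only if weak disorder holds. The limit is then $q_\infty W_\infty$.
\end{theorem}

In strong disorder $q_\infty=0$. The convergence of $q_N$ cannot be read off from that of $V_N$, since both the numerator and the denominator of $r_N(x)$ are exponentially small. We prove a quantitative statement. Put
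$$R_N=\max_xr_N(x),\qquad \alpha=\frac d{3d+2}.$$

\begin{theorem}\label{strong}
Assume strong disorder. For every $K>0$,
\begin{equation}\label{decay}
Q(R_N\geq N^{-K})\leq N^{-\alpha+o(1)}\qquad\text{and}\qquad N^KR_N\to0\quad\text{a.s.},
\end{equation}
and the same holds with $q_N$ in place of $R_N$. The relative entropy satisfies
$$(\alpha-o(1))\log N\leq Q(q_N\log q_N)\leq d\log(2N+1).$$
The sequence $(Q_N)$ is tight for the product topology, and each of its weak limit points is singular with respect to $Q$.
\end{theorem}

We do not settle almost sure convergence at $\beta_c$, nor the uniqueness of the weak limit point in strong disorder. We do not claim that $\alpha$ is optimal.

Two estimates support the proofs. The first one says that the endpoint lives on a subpolynomial number of sites.

\begin{proposition}\label{loc}
Assume strong disorder and let $K,\eps>0$. For $N$ large enough and all $n\leq2N$,
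$$Q\big(\#\{y:\rho_n(y)\geq N^{-K}\}>N^\eps\big)\leq N^{-K}.$$
\end{proposition}

The localization theorems of \cite{CH, CSY, BC} produce atoms of order one, but they concern averages over $n$ and do not give such a small exceptional probability. The second estimate concerns the lower tail of $W_N$.

\begin{proposition}\label{neg}
If $d\geq3$ and $p^*>1+2/d$, then $\sup_NQW_N^{-K}<\infty$ for every $K>0$.
\end{proposition}

In the $L^2$ region this is due to \cite{CH} for gaussian and to \cite{M} for bounded environments. Lower tail estimates beyond that region were obtained by Junk and Nakajima \cite{JN}. We give a proof that needs no further assumption on the environment.

We write $|\cdot|$ for the supremum norm on $\ze^d$. Constants $c,C$ may depend on $d$, $\beta$, $Q$ and on fixed exponents. Dependence on a further parameter is shown by a subscript. We often use the mass transport identity
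\begin{equation}\label{mt}
Q\sum_xF(x,0)=Q\sum_yF(0,y),
\end{equation}
valid for nonnegative functions of the environment with $F(x+z,y+z)=F(x,y)\circ\tau_{0,z}$.

Section 2 proves Theorems \ref{main} and \ref{bulk}, with Theorem \ref{strong} as an input for strong disorder. Section 3 proves Theorem \ref{strong}. The proofs of Propositions \ref{loc} and \ref{neg} are deferred to Sections 4 and 5.

\section{Proof of Theorems \ref{main} and \ref{bulk}}

In strong disorder, Theorem \ref{strong} gives $q_N\to0=q_\infty$ a.s. Since $Qq_N=1$, no subsequence converges in $L^1$. For Theorem \ref{main}, it remains to treat weak disorder.

\medskip

\noindent\textsc{Proof of Theorem \ref{main} (i):} We shorten the horizon of the denominators. Approximations of this kind are used in \cite{CY, L} to prove diffusivity. The ratio $W_\infty/W_k$ has mean one and tends to one a.s. By Jensen's inequality and Scheff\'e's lemma,
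$$\eps_k:=\sup_{N\geq k}Q\Big|1-\frac{W_N}{W_k}\Big|\leq Q\Big|1-\frac{W_\infty}{W_k}\Big|\longrightarrow0.$$
Let $v_N(x)=W_{-N,0}(x,0)$ and, for $N>k$, let $q_N^k=\sum_xv_N(x)/W_{-N,-N+k}(x)$. By (\ref{mt}),
\begin{equation}\label{short}
Q|q_N-q^k_N|\leq Q\Big(W_N\Big|\frac1{W_N}-\frac1{W_k}\Big|\Big)\leq\eps_k.
\end{equation}
Decomposing at time $-N+k$ gives
$$q_N^k=\sum_yg(y)v_{N-k}(y),\qquad g(y)=\sum_x\mu^x_{-N,-N+k}(\omega_{-N+k}=y).$$
The field $g$ is independent of $v_{N-k}$, is bounded by $(2k+1)^d$, and has mean one by (\ref{mt}). Its values at distance greater than $4k$ are independent. Hence, given $v_{N-k}$, the variable $q_N^k$ has mean $V_{N-k}$ and variance at most $C_k\sum_yv_{N-k}(y)^2$.

Now $\sum_yv_n(y)^2/V_n^2$ is $I_n$ computed in the reversed environment, so this variance tends to zero a.s. by (F1). Thus $q_N^k\to q_\infty$ in probability for each $k$, and (\ref{short}) gives $q_N\to q_\infty$ in probability. Since $Qq_N=Qq_\infty=1$, the convergence holds in $L^1$. $\square$

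\medskip

\noindent\textsc{Proof of Theorem \ref{main} (ii):} Fix $p\in(1+2/d,\,2\wedge p^*)$. By (F4),
\begin{equation}\label{mom}
\sum_xQv_n(x)^p=\sum_xQW_{0,n}(0,x)^p\leq Cn^{-d(p-1)/2}.
\end{equation}
The von Bahr--Esseen inequality \cite{BE} states that $Q|\sum D_i|^p\leq2\sum Q|D_i|^p$ for martingale differences $D_i$. Revealing the sites one at a time, in order of increasing time, we get
\begin{equation}\label{rate}
\sup_{N\geq k}Q|W_N-W_k|\leq Ck^{-\xi},\qquad \xi:=\frac{d(p-1)/2-1}p>0.
\end{equation}
Since $1/(p-1)<d/2$, we can choose small $\delta,a,\gamma>0$ such that
\begin{equation}\label{par}
a<\delta d/2,\qquad \delta+3\gamma<a(p-1),\qquad a+\delta+3\gamma<\xi(1-\delta).
\end{equation}

Let $n$ run through the powers of two, and put $k=\lfloor n^{1-\delta}\rfloor$ and $h=n^{a-d/2}$. For $N\in[n,2n]$, let $t=t(N)$ be the multiple of $k$ with $t+k\leq N<t+2k$. There are $O(n^\delta)$ values of $t$, all of order $n$. Set
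\begin{align*}
u_N(x)&=W_{-N,0}(x),& \bar v_N(x)&=\sum_yW_{-N,-t}(x,y)\,(v_t(y)\wedge h),\\
\tilde u_N(x)&=W_{-N,-t}(x),& w_N(x)&=\sum_yW_{-N,-t}(x,y)\,(v_t(y)-h)^+.
\end{align*}
Then
\begin{equation}\label{three}
q_N=\sum_x\frac{w_N(x)}{u_N(x)}+\sum_x\bar v_N(x)\Big(\frac1{u_N(x)}-\frac1{\tilde u_N(x)}\Big)+\sum_x\frac{\bar v_N(x)}{\tilde u_N(x)},
\end{equation}
and only $|x|\leq2n$ contributes. By Proposition \ref{neg} and the Borel--Cantelli lemma, a.s. for all large $n$,
\begin{equation}\label{floor}
u_N(x)\wedge\tilde u_N(x)\geq n^{-\gamma}\qquad(n\leq N\leq2n,\ |x|\leq2n).
\end{equation}
We will use (\ref{floor}) in pathwise bounds. We also need Doob's inequality: if $f\geq0$ depends only on the environment at times greater than $-s$, then for $b>0$,
\begin{equation}\label{doob}
Q\Big(\sup_{N\geq s}\sum_{x,y}W_{-N,-s}(x,y)f(y)\geq b\Big)\leq\frac1b\,Q\sum_yf(y).
\end{equation}

\emph{The first sum.} By (\ref{mom}),
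$$Q\sum_y(v_t(y)-h)^+\leq h^{1-p}\,Q\sum_yv_t(y)^p\leq Cn^{-a(p-1)}.$$
Apply (\ref{doob}) once for each $t$. By (\ref{par}), outside an event of probability $Cn^{-\gamma}$, we have for all $N\in[n,2n]$
\begin{equation}\label{excess}
\sum_y(v_t(y)-h)^+\leq n^{-2\gamma},\qquad\sum_xw_N(x)\leq n^{-2\gamma}.
\end{equation}
These probabilities are summable along powers of two. So the first sum in (\ref{three}) tends to zero a.s.

\emph{The second sum.} Let $\Lambda=\sqrt n\log n$ and $s=t+k$. We have
$$u_N(x)-\tilde u_N(x)=\sum_yW_{-N,-s}(x,y)D(y),\qquad D(y):=W_{-s,0}(y)-W_{-s,-t}(y),$$
and $Q|D(y)|\leq Ck^{-\xi}$ by (\ref{rate}). Since $\bar v_N\leq h\tilde u_N$ and $\bar v_N\leq v_N$, the second sum is bounded in absolute value by
$$n^\gamma h\sum_{|x|\leq\Lambda}\sum_yW_{-N,-s}(x,y)|D(y)|+n^\gamma\sum_{|x|>\Lambda}v_N(x).$$
The last term and the terms with $|y|>2\Lambda$ have total expectation $O(e^{-c\log^2n})$, by the gaussian tail bound for the simple random walk. They therefore tend to zero a.s. By (\ref{doob}), the remaining part exceeds $n^{-\gamma}$ for some $N\in[n,2n]$ with probability at most
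$$Cn^{\delta+2\gamma}h\Lambda^dk^{-\xi}\leq Cn^{-\gamma}\log^dn.$$
So the second sum also tends to zero a.s.

\emph{The third sum.} It equals $\sum_x\mu^x_{-N,-t}[v_t(\omega_{-t})\wedge h]$. Let $\hat\mu^x$ be $\mu^x_{-N,-t}$ conditioned on the path staying within distance $L=\lfloor\sqrt k\log n\rfloor$ of $x$, and let $Y_x=\hat\mu^x[v_t(\omega_{-t})\wedge h]$. The paths that leave this box have expected weight $O(e^{-c\log^2n})$. By (\ref{floor}), the difference between the third sum and $\sum_xY_x$ tends to zero a.s.

Condition on $v_t$. By (\ref{mt}), $\sum_xY_x$ has mean $\bar V:=\sum_yv_t(y)\wedge h$. The $Y_x$ lie in $[0,h]$ and are independent within each residue class modulo $2L+1$. Put $b=(2L+1)^dh$, so that $b\leq n^{-c}$ for large $n$ by (\ref{par}). H\"older's inequality over the classes, and $e^z\leq1+z+z^2$ for $|z|\leq1$, give
$$Q\big[e^{\theta(\sum_xY_x-\bar V)}\,\big|\,v_t\big]\leq e^{\theta^2b\bar V}\qquad(|\theta|\leq1/b).$$
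Taking $\theta=\pm b^{-1/2}$, we obtain
$$Q\Big(\Big|\sum_xY_x-\bar V\Big|\geq b^{1/4},\ \bar V\leq\log n\Big)\leq2n\,e^{-b^{-1/4}},$$
which is summable over $N$ and $n$. Finally, $\bar V\leq V_t$ is a.s. bounded, $V_t-\bar V\to0$ by (\ref{excess}), and $V_t\to q_\infty$. So the third sum tends to $q_\infty$ a.s. $\square$

\medskip

\noindent\textsc{Proof of Theorem \ref{bulk}:} We have $q_{N,M}=W_M\sum_xv_N(x)/W_{-N,M}(x)$. In weak disorder, (\ref{mt}) gives
$$Q|q_{N,M}-q_NW_M|\leq Q\Big|1-\frac{W_{N+M}}{W_N}\Big|\leq\eps_N.$$
The sequences $(q_N)$ and $(W_M)$ are independent and converge in $L^1$, so $q_{N,M}\to q_\infty W_\infty$ in $L^1$.

In strong disorder we use the bound
$$q_{N,M}\leq R_NW_M\sum_{|x|\leq N}\frac{W_{-N,0}(x)}{W_{-N,M}(x)}.$$
Each ratio has mean at most $QW_M^{-1}<\infty$, by Jensen's inequality. By (\ref{decay}), $q_{N,M}\to0$ in probability as $N\to\infty$ for every fixed $M$. An $L^1$ limit as $N,M\to\infty$ would thus be zero, which contradicts $Qq_{N,M}=1$. $\square$

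\section{Proof of Theorem \ref{strong}}

We assume strong disorder. Proposition \ref{loc} and (\ref{mt}) imply that, for every $K$,
\begin{equation}\label{count}
\max_{n\leq2N}Q\,\#\{x:r_n(x)\geq N^{-K}\}\leq N^{o(1)}.
\end{equation}
Thus the sites from which the origin is a likely endpoint form a thin set. We raise the environment at a few random sites of this set, which changes its law only a little. If the set reaches back to time $-N$, it then attracts many more polymers to the origin, and (\ref{count}) says that this is rare. Small perturbations were used in a similar spirit in first passage percolation by Chatterjee \cite{C} and by Dembin, Elboim and Peled \cite{DEP}.

Fix $K$ and set
$$\kappa=N^{-K},\qquad m=\lfloor N^{1/(3d+2)}\rfloor,\qquad \eps=(Nm^d)^{-1/2}.$$
Then $m^{-d}\sim N^{-\alpha}$ and $\eps N\geq m^{d+1}$. Define
$$A=\{(-n,z):1\leq n<N,\ r_n(z)\geq\kappa/(4N)\}.$$
The slice of $A$ at time $-n$ depends only on the environment at times greater than $-n$. By the Markov property, $\mu^x_{-N,0}(\omega_0=0,\,(-n,\omega_{-n})\notin A)\leq\kappa/(4N)$ for $1\leq n<N$. Hence
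\begin{equation}\label{stay}
r_N(x)\geq\kappa\ \Longrightarrow\ \mu^x_{-N,0}\big((-n,\omega_{-n})\in A\text{ for all }1\leq n<N\big)\geq\frac{3\kappa}4.
\end{equation}

\medskip

\noindent\textsc{Step 1: three likely events.} Let $E_1=\{\#A\leq Nm^d\}$. By (\ref{count}) and Markov's inequality, $Q(E_1^c)\leq N^{o(1)}m^{-d}$.

Choose $a<b$ such that $\{\eta(0,0)\leq a\}$ and $\{\eta(0,0)\geq b\}$ both have positive probability, and put
$$c_0=\tfrac13Q\big[e^{\beta\eta(0,0)-\lambda};\eta(0,0)\leq a\big],\qquad c_1=\tfrac14\beta(b-a)c_0\,Q(\eta(0,0)\geq b).$$
Call a path \emph{low} if $\eta(-n,\omega_{-n})\leq a$ for at least $c_0N$ values of $n\in[1,N)$. Let $E_2$ be the event that $\mu^x_{-N,0}(\omega\text{ is not low})\leq\kappa/4$ for all $|x|\leq N$.

To estimate $Q(E_2^c)$, fix a path $\omega$ from $x$ and consider the probability measure proportional to $\mu^x_{-N,0}(\omega)\,dQ$. Given all the other coordinates, a coordinate $\eta(j,\omega_j)$ with $-N<j<0$ has density proportional to $e^{\beta\eta(j,\omega_j)}/W_{-N,0}(x)$ with respect to its original law. The denominator is increasing in this coordinate. So the conditional probability that the coordinate is at most $a$ is at least $3c_0$. The number of such coordinates therefore dominates a binomial variable with parameters $N-1$ and $3c_0$. Summing over $\omega$, we find $Q\mu^x_{-N,0}(\omega\text{ is not low})\leq e^{-cN}$ for large $N$. Hence $Q(E_2^c)$ is exponentially small.

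Let $S(x)$ be the set of sites joined to $x$ by a path of exactly $m$ steps. It has at least $2c_2m^d$ points, for some $c_2=c_2(d)>0$. Call $x$ \emph{accessible} if at least half of the $x'\in S(x)$ satisfy
\begin{equation}\label{acc}
\mu^{x'}_{-N-m,0}(\omega_{-N}=x)=\frac{W_{-N-m,-N}(x',x)\,W_{-N,0}(x)}{W_{-N-m,0}(x')}\geq e^{-c_1\eps N}.
\end{equation}
We have $Q\log W_{N+m}\leq Q\log W_N$. Keeping a single path gives $Q\log W_{-N-m,-N}(x',x)\geq-Cm$. So the nonnegative variable $-\log\mu^{x'}_{-N-m,0}(\omega_{-N}=x)$ has mean at most $Cm$, and
$$Q(x\text{ is not accessible})\leq\frac{Cm}{\eps N}\leq Cm^{-d}.$$
Let $E_3$ be the event that every $x$ with $r_N(x)\geq\kappa$ is accessible. By (\ref{mt}) and Proposition \ref{loc},
$$Q(E_3^c)\leq Q\big[\#\{y:\mu^0_{-N,0}(\omega_0=y)\geq\kappa\};\ 0\text{ is not accessible}\big]\leq N^{o(1)}m^{-d}.$$

\medskip

\noindent\textsc{Step 2: the perturbation.} List the points $(-n,z)$ of $A$ by increasing $n$, and then lexicographically. Let $A'$ consist of the first $Nm^d$ of them, or of all of them if there are fewer. The slice of $A'$ at time $-n$ still depends only on later times, and $A'=A$ on $E_1$.

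Let $\zeta$ be an independent copy of $\eta$, and select each site independently with probability $\eps$. Put $\eta'=\eta\vee\zeta$ at the selected sites of $A'$, and $\eta'=\eta$ elsewhere. We write $\mathbb P$ for the joint law, and $W'$, $r'$ for quantities computed in $\eta'$.

The maximum of two independent copies of $\eta(0,0)$ has density at most $2$ with respect to the law of one copy. So, given everything at later times, the coordinates $\eta'(-n,\cdot)$ are independent, and those in $A'$ have a fixed density $f$ with $|f-1|\leq\eps$. Let $\mathcal L=\prod_{(t,z)\in A'}f(\eta'(t,z))$. Conditioning on the successive times from $0$ backwards, we see that $\eta'$ has law $Q$ under $\mathcal L^{-1}\mathbb P$. We also see that, for each integer $j\geq1$,
$$\mathbb P[\mathcal L^j]\leq\big(Qf(\eta(0,0))^{j+1}\big)^{Nm^d}\leq(1+C_j\eps^2)^{Nm^d}\leq e^{C_j}.$$
It follows that $\mathbb P(\eta'\in G)\leq N^\gamma Q(G)+e^{C_j}N^{-j\gamma}$ for every event $G$ and every $\gamma>0$. We take
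$$G=\big\{\#\{x':r_{N+m}(x')\geq\kappa/(8N^2)\}\geq c_2m^d\big\}.$$
By (\ref{count}), $Q(G)\leq N^{o(1)}m^{-d}$, and therefore
\begin{equation}\label{rare}
\mathbb P(\eta'\in G)\leq N^{o(1)}m^{-d}.
\end{equation}

\medskip

\noindent\textsc{Step 3: the effect of the perturbation.} Fix $\eta\in\{R_N\geq\kappa\}\cap E_1\cap E_2\cap E_3$. We claim that $\mathbb P(\eta'\in G\,|\,\eta)\geq1/2$ for large $N$.

Take $x$ with $r_N(x)\geq\kappa$. Let $\Gamma$ be the set of low paths from $(-N,x)$ that lie in $A$ at all times strictly between $-N$ and $0$. By (\ref{stay}) and $E_2$, $\mu^x_{-N,0}(\Gamma)\geq\kappa/2$. A path of $\Gamma$ has at least $c_0N$ sites in $A$ where $\eta\leq a$. Each of them is raised to $b$ or more with probability $\eps Q(\eta(0,0)\geq b)$, independently. By Chebyshev's inequality, the weight of the path is multiplied by at least $e^{2c_1\eps N}$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this happens for half of the mass of $\Gamma$, and then
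$$W'_{-N,0}(x)\geq\frac\kappa4\,e^{2c_1\eps N}\,W_{-N,0}(x).$$

Assume this inequality, and let $x'$ be one of the at least $c_2m^d$ points satisfying (\ref{acc}). Then
$$W'_{-N-m,0}(x')\geq\frac\kappa4\,e^{c_1\eps N}\,W_{-N-m,0}(x')\geq2W_{-N-m,0}(x').$$
Paths that avoid $A$ keep their weight. So the paths that meet $A$ carry at least half of $W'_{-N-m,0}(x')$. We decompose them at their last visit to $A$, after which their weight is unchanged:
\begin{align*}
\tfrac12W'_{-N-m,0}(x')&\leq\sum_{(-n,z)\in A}W'_{-N-m,-n}(x',z)\,W_{-n,0}(z)\\
&\leq\frac{4N}\kappa\sum_{(-n,z)\in A}W'_{-N-m,-n}(x',z)\,W'_{-n,0}(z,0)\\
&\leq\frac{4N^2}\kappa\,W'_{-N-m,0}(x',0).
\end{align*}
The second line uses the definition of $A$ and $\eta'\geq\eta$. Thus $r'_{N+m}(x')\geq\kappa/(8N^2)$, which proves the claim. Together with (\ref{rare}) and Step 1, it gives
$$Q(R_N\geq N^{-K})\leq N^{-\alpha+o(1)}.$$

\medskip

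\noindent\textsc{Step 4: almost sure decay and entropy.} The Markov property gives $r_{N+1}(x)=\sum_y\mu^x_{-N-1,0}(\omega_{-N}=y)\,r_N(y)$, so $R_N$ is non-increasing. Since $K$ is arbitrary, the Borel--Cantelli lemma along powers of two yields the second part of (\ref{decay}). Both parts pass to $q_N$ because $q_N\leq(2N+1)^dR_N$. This inequality also gives the upper bound on the entropy.

For the lower bound, let $B=\{q_N\geq1/N\}$. Then $Q_N(B)\geq1-1/N$ and $Q(B)\leq N^{-\alpha+o(1)}$. We conclude with the entropy inequality
$$Q(q_N\log q_N)\geq Q_N(B)\log\frac1{Q(B)}-\log2.$$

\medskip

\noindent\textsc{Step 5: limit points.} For $N>k$, put $\nu=\rho_{N-k}$ and $S=\sum_z\nu(z)W_{N-k,N}(z)$. For any event $B$,
\begin{equation}\label{lastk}
Q_N(B)=Q\Big[\frac1S\sum_{z,y}\nu(z)W_{N-k,N}(z,y)\mathbf 1_B(\tau_{N,y}\eta)\Big].
\end{equation}
By Jensen's inequality, $Q[S^{-1}|\nu]\leq QW_k^{-1}<\infty$. If $B$ depends only on times greater than $-k$, the double sum is at most $S$ and has mean $Q[V_k;B]$. The Cauchy--Schwarz inequality then gives $Q_N(B)\leq C_kQ[V_k;B]^{1/2}$, which implies tightness.

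Now take $\delta,h\in(0,1)$, the open set $B=\{V_k<\delta,\ R_n<h^2\}$, and $N>n\vee k$. At most $(2k+1)^d/h$ points $y$ lie within distance $k$ of $\{\nu>h\}$. Since $\rho_N(y)\leq R_N\circ\tau_{N,y}\leq R_n\circ\tau_{N,y}$, they contribute at most $(2k+1)^dh$ to (\ref{lastk}).

For the other $y$ we may replace $\nu$ by $\nu'=\nu\mathbf 1_{\{\nu\leq h\}}$ in the double sum. Let $s$ be the total mass of $\nu'$. We may assume $s>0$. Chebyshev's inequality for $\sum_z\nu'(z)W_{N-k,N}(z)$ and Markov's inequality for $S^{-1}$ give
$$Q(S<s/2\,|\,\nu)\leq C_k\min(h/s,\,s)\leq C_k\sqrt h.$$
On $\{S\geq s/2\}$, these $y$ contribute at most $2Q[V_k;V_k<\delta]\leq2\delta$. Altogether,
$$Q_N(B)\leq2\delta+C_k\sqrt h.$$
Given $\delta$, choose $k$ with $Q(V_k\geq\delta)\leq\delta$, then $h$ with $C_k\sqrt h\leq\delta$, and then $n$ with $Q(R_n\geq h^2)\leq\delta$. Then $Q(B)\geq1-2\delta$. Since $B$ is open, every weak limit point of $(Q_N)$ gives it mass at most $3\delta$. As $\delta$ is arbitrary, every limit point is singular. $\square$

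\section{Localization estimates}

We assume strong disorder, so that $\ff<0$ by (F3). Let
$$X_n=\log\max_yW_{0,n}(0,y)-n\ff.$$
By (F2), $X_n/n\to0$ a.s. Restarting from a maximizing endpoint gives
\begin{equation}\label{super}
Q(X_{n+n'}\geq x+x')\geq Q(X_n\geq x)\,Q(X_{n'}\geq x').
\end{equation}
We also have
\begin{equation}\label{big}
Qe^{X_n}\geq(2n+1)^{-d}e^{n|\ff|}.
\end{equation}
So for $v<|\ff|$, the probability $Q(X_n\geq vn)$ is positive for all large $n$. By (\ref{super}) and Fekete's lemma, the limit
$$J(v)=-\lim_n\frac1n\log Q(X_n\geq vn)$$
exists and is finite on $(-\infty,|\ff|)$, and $Q(X_n\geq vn)\leq e^{-nJ(v)}$ for all $n$. The function $J$ is non-decreasing, and midpoint convex by (\ref{super}). Hence it is convex and continuous. It vanishes on $(-\infty,0]$ and is positive on $(0,|\ff|)$, by (F2).

The next lemma says that small upward deviations are cheap. Its proof adapts an idea of Junk and Lacoin \cite{JL1, JL2}, who work with the annealed normalization: a polymer can try for a rare favorable region at many different times.

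\begin{lemma}\label{slope}
The right derivative $\sigma=J'(0+)$ is zero.
\end{lemma}

\noindent\textsc{Proof:} Let $X^*=\sup_{n\geq1}X_n$. We first show that
\begin{equation}\label{tail}
Q(X^*>x)\leq e^{-\sigma x}\qquad(x>0).
\end{equation}
Take an integer $T>x/|\ff|$ and let $\pi=Q(\max_{1\leq n\leq T}X_n\geq x)$. Restart $j$ times, each time from a maximizing endpoint at the first passage above $x$. With probability at least $\pi^j$, the level $jx$ is reached at a stopping time not larger than $jT$. For any $\eps>0$ and large $j$, continuing up to time $2jT$ loses at most $2\eps jT$ with conditional probability at least $1/2$. Letting $j\to\infty$ and then $\eps\to0$ gives $\pi\leq e^{-2TJ(x/(2T))}\leq e^{-\sigma x}$. Letting $T\to\infty$ proves (\ref{tail}). By (\ref{big}) and (\ref{tail}), $\sigma\leq1$.

Suppose that $\sigma>0$, and fix $\theta\in(0,\sigma)$. Put
$$\Xi_n=\sum_yQ\big[(e^{-n\ff}W_{0,n}(0,y))^\theta\big].$$
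As in \cite{CV}, the subadditivity of $z\mapsto z^\theta$ and Jensen's inequality give
$$\Xi_n^j\geq Q\big[(e^{-jn\ff}W_{jn})^\theta\big]\geq e^{\theta(Q\log W_{jn}-jn\ff)}=e^{o(j)}.$$
Hence $\Xi_n\geq1$ for all $n$.

Fix $v\in(0,|\ff|)$. For large $\ell$, let $\pi_\ell=Q(X_\ell\geq v\ell)$ and $T=\lfloor\pi_\ell^{-1/(d+1)}\rfloor$. Say that $(n,y)$ is marked if $X_\ell\circ\tau_{n,y}\geq v\ell$. Let $\mathcal N$ be the number of marked points with $1\leq n\leq T$ and $|y|\leq T$. Then $Q\mathcal N\leq3^d$. The marks are independent within each residue class of $\ze^{d+1}$ modulo $2\ell+1$, so $\|\mathcal N\|_r\leq C_r\ell^{d+1}$ for every $r<\infty$.

If $(n,y)$ is marked, then $e^{-n\ff}W_{0,n}(0,y)e^{v\ell}\leq e^{X^*}$. Moreover, the mark at $(n,y)$ is independent of $W_{0,n}(0,y)$. We raise the inequality to the power $\theta$, sum over the marked points and take expectations:
$$T\pi_\ell\,e^{\theta v\ell}\leq\pi_\ell\,e^{\theta v\ell}\sum_{n=1}^T\Xi_n\leq Q\big[\mathcal Ne^{\theta X^*}\big]\leq C\ell^{d+1}.$$
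The last step uses H\"older's inequality and (\ref{tail}). Letting $\ell\to\infty$ gives $\theta v\leq\frac d{d+1}J(v)$. Letting $v\downarrow0$ and $\theta\uparrow\sigma$ gives $\sigma\leq\frac d{d+1}\sigma$, a contradiction. $\square$

\begin{lemma}\label{hazard}
For all $K,\eps>0$ there is $C$ such that, for large $N$ and $t=\lceil C\log N\rceil$,
$$Q(X_t\geq x)\leq N^\eps\,Q(X_t\geq x+K\log N)+N^{-K}\qquad\text{for all }x\in\re.$$
\end{lemma}

\noindent\textsc{Proof:} By Lemma \ref{slope} and convexity, there is $v\in(0,|\ff|/3)$ such that $J$ is $\eps/(2K)$-Lipschitz on $(-\infty,2v]$. Choose $C$ with $CJ(v)\geq K$ and $Cv\geq K$. If $x\geq vt$, the left side is at most $e^{-tJ(v)}\leq N^{-K}$.

If $x<vt$, then $x+K\log N\leq2vt$. The functions $w\mapsto-t^{-1}\log Q(X_t\geq wt)$ are nonnegative and non-decreasing. Their limit $J$ is continuous and vanishes on $(-\infty,0]$, so they converge uniformly on $(-\infty,2v]$. The ratio of the two probabilities is therefore at most $N^{\eps/2}e^{o(t)}\leq N^\eps$. $\square$

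\medskip

\noindent\textsc{Proof of Proposition \ref{loc}:} Take $t$ from Lemma \ref{hazard}, applied with $K'=K+d+2$ and $\eps/2$. The case $n\leq t$ is trivial. For $n>t$, condition on the environment up to time $n-t$. For each of the at most $(4N+1)^d$ sites $z$ with $W_{0,n-t}(0,z)>0$, put
$$Y_z=\log W_{0,n-t}(0,z)+X_t\circ\tau_{n-t,z}.$$
We have $e^{-t\ff}W_n\geq\max_ze^{Y_z}$ and $e^{-t\ff}W_{0,n}(0,y)\leq\sum_{|z-y|\leq t}e^{Y_z}$. So, for large $N$, every $y$ with $\rho_n(y)\geq N^{-K}$ lies within distance $t$ of a site $z$ with
\begin{equation}\label{near}
Y_z\geq\max_{z'}Y_{z'}-(K+1)\log N.
\end{equation}

We count such $z$ in one residue class modulo $2t+1$. Within the class, the $Y_z$ are conditionally independent translates of $X_t$. We may assume that the class has more than $\log^2N$ points. Let $F(x)$ be the conditional mean of the number of $z$ in the class with $Y_z\geq x$, and choose $x$ with $F(x)\geq\log^2N\geq F(x+1)$. By independence, $\max_{z}Y_z\geq x$ except with probability $e^{-\log^2N}$. By Lemma \ref{hazard},
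$$F\big(x-(K+1)\log N\big)\leq N^{\eps/2}F(x+1)+(4N+1)^dN^{-K'}\leq M,$$
where $M=2N^{\eps/2}\log^2N$. A sum of independent indicators with mean at most $M$ exceeds $3M$ with probability at most $e^{-M}$. Hence, except with probability $2e^{-\log^2N}$, at most $3M$ points of the class satisfy (\ref{near}).

There are $(2t+1)^d$ classes. So, except with probability $2(2t+1)^de^{-\log^2N}\leq N^{-K}$, the number of $y$ with $\rho_n(y)\geq N^{-K}$ is at most $3M(2t+1)^{2d}\leq N^\eps$. $\square$

\section{Concentration inequalities}

As in \cite{CH, M}, we use the convexity of $\log W_N$ and a bound on its gradient on a set of positive probability. The concentration input is a weighted version of Maurey's convex infimum convolution inequality, and we follow his method \cite{Ma}.

Adding a constant to $\eta$ does not change $W_N$, so we may assume that $\pi:=Q(\eta(0,0)\geq1)>0$. For $\eps>0$ and $F:\re^n\to\re$, set
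$$F^\square(x)=\inf_y\Big\{F(y)+\eps\sum_{i=1}^n\frac{(x_i-y_i)^2}{1+x_i^2}\Big\}.$$
Below, such functions are evaluated at $n$ distinct coordinates of $\eta$.

\begin{lemma}\label{tau}
For each $D>0$ there is $\eps>0$ such that, for all $n$ and all convex $F:\re^n\to\re$ that are non-decreasing and $D$-Lipschitz in each coordinate,
$$Qe^{F^\square}\;Qe^{-F}\leq1.$$
\end{lemma}

\noindent\textsc{Proof:} First let $n=1$, and write $\eta$ for the single coordinate. We may assume $F(0)=0$. Put $h=F(1)$, $C_0=Q[\eta^2e^{|\eta|}]$ and $h_0=\min(1/5,\pi/(4C_0))$. Take $\eps\leq\min(1/16,\pi/(8C_0))$.

Suppose that $h\leq h_0$. For $x<1$, convexity and monotonicity give $|F(x)|\leq h|x|$. Since $F^\square\leq F$,
$$e^{F^\square(x)}+e^{-F(x)}\leq2+h^2x^2e^{|x|}.$$
For $x\geq1$ we have $F(x)\geq h$, and the choice $y=(1-t)x$ gives $F^\square(x)\leq(1-t)F(x)+\eps t^2$ for $t\in[0,1]$. We use $e^z\leq1+z+z^2$ for $|z|\leq1$. If $F(x)\leq2\eps$, take $t=F(x)/(2\eps)$ to get
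$$e^{F^\square(x)}+e^{-F(x)}\leq2-\frac{F(x)^2}{4\eps}+2F(x)^2\leq2-\frac{h^2}{8\eps}.$$
Otherwise take $t=1$. With $u=F(x)\wedge\frac15$, we get
$$e^{F^\square(x)}+e^{-F(x)}\leq e^{u/2}+e^{-u}\leq2-\frac u4\leq2-\frac h4.$$
Therefore
$$Qe^{F^\square}+Qe^{-F}\leq2+C_0h^2-\pi\min\Big(\frac{h^2}{8\eps},\frac h4\Big)\leq2,$$
and the product of the two terms is at most one.

Suppose that $h>h_0$. For $L>0$, the choice $y=-L$ gives $F^\square\leq F(-L)+\eps(1+L^2)$. Also,
$$Qe^{F(-L)-F}\leq Qe^{D(-L-\eta)^+}-\pi(1-e^{-h_0}).$$
Choose $L$ so that the right side is less than one, and then $\eps$ so small that its product with $e^{\eps(1+L^2)}$ is at most one. These choices do not depend on $F$, so the case $n=1$ is proved.

For the induction, write $F_y=F(\cdot,y)$, where $y$ is the last coordinate, and let $\Psi(y)=\log Qe^{(F_y)^\square}$. Partial minimization preserves convexity, so $(F_y)^\square$ is convex in $y$. By H\"older's inequality, $\Psi$ is convex. It is also non-decreasing and $D$-Lipschitz. The induction hypothesis gives $Qe^{-F_y}\leq e^{-\Psi(y)}$. The definition of $F^\square$ gives $Qe^{F^\square(\cdot,x)}\leq e^{\Psi^\square(x)}$. The case $n=1$, applied to $\Psi$, completes the proof. $\square$

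\medskip

\noindent\textsc{Proof of Proposition \ref{neg}:} The function $F=K\log W_N$ is convex. Its derivative with respect to $\eta(t,x)$ is
$$K\beta\,\frac{W_{0,t}(0,x)W_{t,N}(x)}{W_N}\in[0,K\beta].$$
Take $\eps$ from Lemma \ref{tau} with $D=K\beta$. Bounding $F$ from below by its tangent plane gives
$$F^\square\geq K\log W_N-\frac{K^2\beta^2}{4\eps}\,\frac{S_N}{W_N^2},$$
where
$$S_N=\sum_{t=1}^N\sum_x\big(1+\eta(t,x)^2\big)W_{0,t}(0,x)^2W_{t,N}(x)^2.$$
Fix $p\in(1+2/d,\,2\wedge p^*)$. The variables $e^{-\beta\eta(t,x)}W_{0,t}(0,x)$, $\eta(t,x)$ and $W_{t,N}(x)$ are independent. The subadditivity of $z\mapsto z^{p/2}$ and (F4) therefore give
$$\sup_NQS_N^{p/2}\leq C\sum_{t\geq1}t^{-d(p-1)/2}<\infty.$$
Also $\inf_NW_N>0$ a.s. Hence $Q(F^\square\geq-C)\geq1/2$ for some $C$ independent of $N$. By Lemma \ref{tau}, $QW_N^{-K}=Qe^{-F}\leq2e^C$. $\square$

\end{document}
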